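# THE GAP BETWEEN GMRES AND POLYNOMIAL PRECONDITIONING FOR MULTILEVEL AND NONTRIANGULAR TOEPLITZ MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faber, Joubert, Knill, and Manteuffel proved that, for an upper triangular Toeplitz matrix, the worst-case GMRES value $\psi_n$ equals 1 exactly when the optimal polynomial preconditioning (ideal GMRES) value $\varphi_n$ does. This paper examines how far that theorem extends. For multilevel upper triangular Toeplitz matrices with level sizes $m,r_2,\dots,r_d$, we prove $\varphi_n\le\gamma_{r_2}\cdots\gamma_{r_d}\,\psi_n$, where $\gamma_r\asymp\sqrt r$ is the norm of truncated convolution of length $r$. Once $m$ exceeds an explicit function of the other sizes, this constant is best possible at an explicit step $n$, and $\psi_n<\varphi_n=1$ occurs. With two levels, both effects already occur for tensor products of two upper triangular Toeplitz matrices. Without triangularity there is no such bound. In every order $N\ge5$, real Toeplitz matrices with three nonzero diagonals have $\varphi_n=1$ and $\psi_n$ arbitrarily small at step $n=\lfloor N/2\rfloor+2$.

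**Key words.** GMRES, ideal GMRES, polynomial preconditioning, Toeplitz matrix, multilevel Toeplitz matrix, tensor product, factorization

**AMS subject classifications.** 65F10, 15B05, 15A60

## 1. Introduction

A polynomial method for a nonsingular system $Au=b$ produces residuals $r^{(n)}=p(A)r^{(0)}$, where $\deg p\le n$ and $p(0)=1$. GMRES [11] chooses $p$ to minimize the 2-norm of this residual. Polynomial preconditioning fixes $p$ before $r^{(0)}$ is known, and thereby avoids inner products. For $A\in\mathbb K^{N\times N}$, with $\mathbb K=\mathbb R$ or $\mathbb C$, the reductions that the two methods can guarantee in one cycle are

$$
\psi_{n,\mathbb K}(A)=\max_{x\in\mathbb K^N,\ \|x\|=1}\ \min_p\|p(A)x\|,\qquad \varphi_n(A)=\min_p\|p(A)\|.
$$

These are also called the worst-case and ideal GMRES values [6]. We write $\psi_n=\psi_{n,\mathbb C}$. Always $\psi_n\le\varphi_n\le1$, and $\psi_{n,\mathbb R}\le\psi_n$ for real $A$. Our examples are real and our upper bounds are for $\psi_n$, so they apply over both fields.

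The two values agree for normal matrices [5], [7]. Faber, Joubert, Knill, and Manteuffel [2] found a $4\times4$ matrix with $\psi_{3,\mathbb R}\approx0.99988$ and $\varphi_3=1$. Toh [14] showed that the ratio of the two values is unbounded and that their difference can approach 1. Further examples and criteria for equality appear in [3], [4]. The counterexamples of [2], [3], [14] are not Toeplitz.

The results for Toeplitz matrices point the other way. By [2, §3], $\varphi_n(A)=1$ implies $\psi_{n,\mathbb K}(A)=1$ when $A$ is an upper triangular Toeplitz matrix $T$. The same holds for $A=T\otimes B$ when $B$ is normal with eigenvalues in $\mathbb K$. Tichý, Liesen, and Faber [13] proved equality of the two values for Jordan blocks at certain steps, under conditions on the eigenvalue.

This suggests two questions. Can $B$ be a second triangular Toeplitz matrix? Can triangularity be dropped? We show that both answers are negative, and we measure the loss.

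Let $S_m$ be the $m\times m$ matrix with ones on the first superdiagonal and zeros elsewhere. The *$d$-level upper triangular Toeplitz matrices* $\mathcal T(m,r_2,\dots,r_d)$ are the linear combinations of the matrices $S_m^{i_1}\otimes S_{r_2}^{i_2}\otimes\cdots\otimes S_{r_d}^{i_d}$. Let $\gamma_r$ be the largest norm of an $r\times r$ upper triangular Toeplitz matrix whose last column has norm 1, and put

$$
\Gamma=\gamma_{r_2}\cdots\gamma_{r_d}.
$$

Our results are as follows.

1. Every $A\in\mathcal T(m,r_2,\dots,r_d)$ satisfies $\varphi_n(A)\le\Gamma\psi_{n,\mathbb K}(A)$ for all $n$ (Theorem 3.2).
2. If $m$ is large enough in terms of $r_2,\dots,r_d\ge2$, then at a suitable step $\Gamma$ cannot be lowered, even for matrices arbitrarily close to $I$. At that step there are also matrices with $\varphi_n=1$ and $\psi_n<\min(1,2/\Gamma)$. For $d=2$, tensor products suffice (Theorem 4.1).
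3. For Toeplitz matrices of any fixed order $N\ge5$, a nonzero first subdiagonal allows $\varphi_n=1$ with $\psi_n$ arbitrarily small, where $n=\lfloor N/2\rfloor+2$ (Theorem 5.1). In particular, for $0<\epsilon\le1/10$,

$$
A_\epsilon=\begin{pmatrix}1&0&-2/\epsilon&0&0\\-2\epsilon&1&0&-2/\epsilon&0\\0&-2\epsilon&1&0&-2/\epsilon\\0&0&-2\epsilon&1&0\\0&0&0&-2\epsilon&1\end{pmatrix}
\quad\text{has}\quad \varphi_4=1,\quad\psi_4\le50\sqrt\epsilon. \tag{1}
$$

Several ideas come from function theory and operator theory. The upper bound extends the classical factorization argument used by Sarason [12]. For $d=1$ it gives $\psi_{n,\mathbb K}=\varphi_n$, and we claim no novelty for that case. The matching lower bound rests on a finite-dimensional version, with exact constant, of the failure of $H^1=H^2\cdot H^2$ on polydiscs. That failure, and the use of irreducibility to prove it, are due to Rudin [10], Miles [8], and Rosay [9]. Placing a prescribed space of operators in the corner of a singly generated algebra is an idea of Wogen [15]. The third result uses the mechanism that makes the algebra of a Jordan block nonreflexive; see [1].

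Section 2 develops a limiting principle for the two values. The upper bound is proved in §3 and its sharpness in §4. Nontriangular matrices are treated in §5, and §6 lists remaining questions.

## 2. General results on the convergence bounds

### 2.1. Definitions and semicontinuity

For a tuple $C=(C_1,\dots,C_n)$ of $N\times N$ matrices, define

$$
\begin{aligned}
\Phi(C)&=\min_{c\in\mathbb C^{n-1}}\Big\|C_n+\sum_{j<n}c_jC_j\Big\|,\\
\Psi(C)&=\max\big\{|y^TC_nx| : x,y\in\mathbb C^N,\ \|x\|,\|y\|\le1,\ y^TC_jx=0\text{ for }j<n\big\}.
\end{aligned}
$$

Both depend only on the span of $C_1,\dots,C_{n-1}$ and on $C_n$ modulo that span. Both are absolutely homogeneous in $C_n$. The distance from $x$ to a subspace is the maximum of $|y^Tx|$ over vectors $y$ of norm at most 1 that annihilate the subspace. Hence

$$
\varphi_n(A)=\Phi(A,\dots,A^n,I),\qquad\psi_n(A)=\Psi(A,\dots,A^n,I). \tag{2}
$$

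**LEMMA 2.1.** *The function $\Psi$ is upper semicontinuous. The function $\Phi$ is lower semicontinuous at every tuple for which $C_1,\dots,C_{n-1}$ are linearly independent.*

*Proof.* Consider a convergent sequence of tuples. Every limit point of the maximizing pairs $(x,y)$ is feasible for the limiting tuple, which proves the first claim. Under the independence hypothesis the minimizing vectors $c$ are bounded, and passing to their limit points proves the second. □

### 2.2. From tuples to linear systems

Let $\mathcal C$ be a class of real $N\times N$ matrices and let $\rho>1$. We say that $\mathcal C$ *separates the bounds by $\rho$ at step $n$* if both of the following hold.

- **(S1)** There are $A\in\mathcal C$ arbitrarily close to $I$ with $\varphi_n(A)>\rho\,\psi_n(A)$.
- **(S2)** There is $A\in\mathcal C$ with $\varphi_n(A)=1$ and $\psi_n(A)<2\rho/(1+\rho^2)$.

A matrix as in (S2) is nonsingular, because singular matrices have $\psi_n=1$.

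Let $C_1,\dots,C_n$ be linearly independent, real, and strictly upper triangular. We say that $\mathcal C$ *realizes* $C$ if, for each $\beta\ge0$, there is a sequence of matrices $A\in\mathcal C$, each with positive numbers $t_1,\dots,t_n$, along which

$$
\frac{(I-A)^j}{t_j}\to C_j\quad(j\le n),\qquad t_n\to\beta,\qquad\frac{t_n}{t_j}\to0\quad(j<n), \tag{3}
$$

and along which $t_1\to0$ if $\beta=0$.

**PROPOSITION 2.2.** *Suppose that $\mathcal C$ realizes $C$, that $\rho>1$, and that one of the following holds:*

(i) *$\Psi(C)=0$;*

(ii) *$\Phi(C)>\rho\Psi(C)$, and there is a real orthogonal projector $\Pi$ with $C_j=(I-\Pi)C_j\Pi$ for all $j$.*

*Then $\mathcal C$ separates the bounds by $\rho$ at step $n$.*

*Proof.* Put $K=I-A$. The span of $A,\dots,A^n$ is the span of the matrices $I-K^j$, $1\le j\le n$. It is therefore spanned by

$$
X_j=(K^j-K^n)/t_j\quad(j<n),\qquad X_n=I-K^n.
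$$

By (3), $X_j\to C_j$ for $j<n$, and $X_n\to I-\beta C_n$.

For (S1), take $\beta=0$. Then $A\to I$. Since $I\equiv K^n$ modulo the span, (2) and Lemma 2.1 give

$$
\liminf\frac{\varphi_n(A)}{t_n}\ge\Phi':=\Phi(C_1,\dots,C_{n-1},I,C_n),\qquad\limsup\frac{\psi_n(A)}{t_n}\le\Psi(C).
$$

The matrices $I,C_1,\dots,C_n$ are independent, so $\Phi'>0$. This settles case (i). In case (ii), the contraction $M\mapsto(I-\Pi)M\Pi$ annihilates $I$ and fixes each $C_j$. Thus $\Phi'\ge\Phi(C)>\rho\Psi(C)$.

For (S2), let $\omega=2N$ in case (i) and $\omega=2$ in case (ii). If $Z$ is a real combination of the $C_j$, $\alpha$ is real, and $\alpha I+Z$ has nonnegative definite symmetric part, then

$$
\|Z\|\le\omega\alpha. \tag{4}
$$

In case (i), this holds because the principal minors of orders 1 and 2 bound every entry of $Z$ by $2\alpha$. In case (ii), it holds because the least eigenvalue of $Z+Z^T$ is $-\|Z\|$. Now choose $\beta$ so that

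$$
\beta\Phi(C)>\omega,\qquad\kappa:=\beta\Psi(C)<2/\rho.
$$

Suppose that $\varphi_n(A)<1$ along a subsequence. For each such $A$, some real combination $Y$ of the $X_j$ satisfies $\|I-Y\|<1$, so $Y+Y^T$ is positive definite. Normalize the coefficient vector of $Y$ and pass to a limit $(c_1,\dots,c_{n-1},\alpha)\ne0$. Then (4) applies to $Z=\sum_{j<n}c_jC_j-\alpha\beta C_n$, and

$$
|\alpha|\beta\Phi(C)\le\|Z\|\le\omega\alpha.
$$

This forces $\alpha=0$ and $Z=0$, contrary to independence. Hence $\varphi_n(A)=1$ far enough along the sequence.

By Lemma 2.1, $\limsup\psi_n(A)\le\Psi(C_1,\dots,C_{n-1},I-\beta C_n,I)$. We must therefore bound $|y^Tx|$ for unit vectors satisfying

$$
y^TC_jx=0\quad(j<n),\qquad y^Tx=\beta\,y^TC_nx.
$$

In case (i), $y^Tx=0$. In case (ii), write $\|\Pi x\|=\cos a$ and $\|(I-\Pi)y\|=\cos b$ with $a,b\in[0,\pi/2]$, and put $s=(a+b)/2$. Then

$$
|y^Tx|\le\cos a\sin b+\sin a\cos b=\sin2s,\qquad|y^Tx|\le\kappa\cos a\cos b\le\kappa\cos^2s.
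$$

Let $s_0=\arctan(\kappa/2)<\arctan(1/\rho)<\pi/4$, so that $\kappa\cos^2s_0=\sin2s_0$. Use the first estimate if $s\le s_0$ and the second otherwise. In both cases $|y^Tx|\le\sin2s_0<2\rho/(1+\rho^2)$. □

## 3. Results for multilevel triangular Toeplitz matrices

We work with the rings

$$
E=\mathbb C[w_2,\dots,w_d]/(w_2^{r_2},\dots,w_d^{r_d}),\qquad R_m=E[z]/(z^m).
$$

Declare the monomials orthonormal, and list them in decreasing lexicographic order with $z$ as the leading variable. Let $T_a$ be the matrix of multiplication by $a\in R_m$. These are exactly the matrices in $\mathcal T(m,r_2,\dots,r_d)$.

Let $\tau(a)$ be the coefficient of the highest monomial $z^{m-1}w_2^{r_2-1}\cdots w_d^{r_d-1}$ in $a$. If $\tilde y$ is $y$ with its coordinates reversed, then

$$
y^TT_ax=\tau(ax\tilde y). \tag{5}
$$

In particular, the pairing $(a,g)\mapsto\tau(ag)$ is nondegenerate, and $|\tau(axy)|\le\|T_ax\|\,\|y\|$.

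In this notation, $\gamma_r$ is the maximum of $\|xy\|$ over unit elements of $\mathbb C[w]/(w^r)$. Here and below, "unit" refers to the norm.

**LEMMA 3.1.** *We have $\gamma_2=2/\sqrt3$ and*

$$
\frac r3<\frac{(r+1)(2r+1)}{6r}\le\gamma_r^2\le r.
$$

*The maximum of $\|xy\|$ over unit elements of $E$ is $\Gamma$, and it is attained with nonnegative coefficients.*

*Proof.* Each coefficient of $xy$ has modulus at most $\|x\|\|y\|$, which gives the upper bound. The lower bound comes from $x=y=1+w+\dots+w^{r-1}$. For $r=2$, a matrix with unit last column and off-diagonal entry of modulus $b$ has norm $(b+\sqrt{4-3b^2})/2$. The maximum, at $b=1/\sqrt3$, is $2/\sqrt3$.

For the last assertion, expand $x=\sum x_iw_d^i$ and $y=\sum y_jw_d^j$. By induction on $d$, the coefficient of $w_d^k$ in $xy$ has norm at most $\gamma_{r_2}\cdots\gamma_{r_{d-1}}\sum_{i+j=k}\|x_i\|\|y_j\|$. Hence $\|xy\|\le\Gamma\|x\|\|y\|$. Products of one-variable maximizers give equality. Replacing their coefficients by absolute values cannot decrease $\|xy\|$. □

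We use the Fejér–Riesz theorem in the following form. A trigonometric polynomial that is positive on the unit circle equals $|h|^2$ there, for a polynomial $h$ with no zeros in the closed unit disc. If the trigonometric polynomial is even, $h$ can be taken real.

**THEOREM 3.2.** *If $A\in\mathcal T(m,r_2,\dots,r_d)$ has entries in $\mathbb K$, then $\varphi_n(A)\le\Gamma\,\psi_{n,\mathbb K}(A)$ for every $n$.*

*Proof.* By the Hahn–Banach theorem, there is a linear functional $\ell$ on $\mathbb K^{N\times N}$ of norm at most 1 with $\ell(I)=\varphi_n(A)$ and $\ell(A^j)=0$ for $1\le j\le n$. The dual of the spectral norm is the trace norm. A singular value decomposition and (5) therefore give

$$
\ell(T_a)=\tau(af),\qquad f=\sum_i s_ix_iy_i,
$$

where $s_i\ge0$, $\sum s_i\le1$, and $x_i,y_i\in R_m$ have norm 1 and coefficients in $\mathbb K$.

Regard $x_i,y_i$ as $E$-valued polynomials in $z$, and compute $f$ without reducing modulo $z^m$. Integrals below are over the unit circle with normalized measure. By Lemma 3.1, the Cauchy–Schwarz inequality, and Parseval's identity,

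$$
\int\|f(\zeta)\|\le\Gamma\sum_is_i\int\|x_i(\zeta)\|\,\|y_i(\zeta)\|\le\Gamma.
$$

Let $\epsilon>0$. Uniform approximation and the Fejér–Riesz theorem give a scalar polynomial $h$ over $\mathbb K$, without zeros in the closed disc, such that

$$
\|f(\zeta)\|<|h(\zeta)|^2<\|f(\zeta)\|+\epsilon\qquad(|\zeta|=1).
$$

Let $x$ and $y$ be the Taylor series of $h$ and $f/h$, reduced modulo $z^m$. Then $xy=f$ in $R_m$, and

$$
\|x\|^2\le\int|h|^2\le\Gamma+\epsilon,\qquad\|y\|^2\le\int\frac{\|f\|^2}{|h|^2}\le\Gamma.
$$

For every admissible $p$ over $\mathbb K$ we have $p(A)=T_a$ for some $a$, and so

$$
\varphi_n(A)=\ell(p(A))=\tau(axy)\le\|p(A)x\|\,\|y\|.
$$

Minimizing over $p$ gives $\varphi_n(A)\le(\Gamma+\epsilon)\psi_{n,\mathbb K}(A)$. □

The initial vector $x$ in this proof depends on only one of the $d$ variables. The next section shows that the constant is nevertheless exact.

## 4. Extremal multilevel matrices

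**THEOREM 4.1.** *Let $d\ge2$ and $r_2,\dots,r_d\ge2$. Put*

$$
L=1+2\sum_{i=2}^d(r_i-1),\qquad n=L\,r_2\cdots r_d,
$$

*and let $m\ge2nL$. For every $\rho$ with $1<\rho<\Gamma$, the real matrices with unit diagonal in $\mathcal T(m,r_2,\dots,r_d)$ separate the bounds by $\rho$ at step $n$. In particular, the constant in Theorem 3.2 is best possible for these sizes, over either field.*

*If $d=2$ and $r_2=r$, the matrices can be taken of the form $T\otimes(I-tS_r)$, with $T$ upper triangular Toeplitz and $t>0$ arbitrarily small.*

*Proof.* The construction has four steps. Steps 1 and 2 take place in $R_L$, which has dimension $n$. Throughout, $\tau$ denotes the functional on $R_L$.

**Step 1: Perturb a product so that it has no factors of small norm.** Fix $\mu$ with $\rho<\mu<\Gamma$. By Lemma 3.1 and continuity, there are unit elements $\xi,\xi'\in E$, with all coefficients positive, such that $\|\xi\xi'\|>\mu$.

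Put $D=L-1\ge2$. Multiply each monomial of $\xi$ and $\xi'$ by the power of $z$ that brings its total degree to $D/2$. This gives unit elements $X,Y\in R_L$. Their product $F=XY$ is homogeneous of degree $D$ and satisfies $\|F\|=\|\xi\xi'\|>\mu$. Its coefficient $F_0$ of $z^D$ is positive.

We claim that, for all sufficiently small $\epsilon>0$,

$$
x,y\in R_L,\quad xy=F+\epsilon w_2\quad\Longrightarrow\quad\|x\|\,\|y\|>\mu. \tag{6}
$$

Suppose not. Then there are factorizations with $\|x\|=\|y\|\le\sqrt\mu$ along a sequence $\epsilon\to0$. The product contains the linear term $\epsilon w_2$, so one factor has a nonzero constant term. Call that factor $x$ and its constant term $x_0$.

Setting every $w_i=0$ gives $x(z,0)y(z,0)=F_0z^D$ modulo $z^{D+1}$. Thus $y(z,0)=F_0z^D/x_0$, and

$$
|x_0|\ge F_0/\|y\|\ge F_0/\sqrt\mu.
$$

This bound does not depend on $\epsilon$. A convergent subsequence therefore yields a factorization $xy=F$ with $x_0\ne0$ and $\|x\|\|y\|\le\mu$. Now $x$ is invertible in $R_L$, and the homogeneous part of degree $D$ of $y=x^{-1}F$ is $F/x_0$. Hence $\|x\|\|y\|\ge|x_0|\,\|F/x_0\|>\mu$, a contradiction.

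Fix $\epsilon>0$ so that (6) holds and $\rho(1+\epsilon)<\mu$. Put $f=F+\epsilon w_2$.

**Step 2: Form a tuple from the annihilator of $f$.** Take any real $H_1,\dots,H_n\in R_L$ such that

$$
\{g\in R_L:\tau(H_jg)=0\text{ for }j<n\}=\mathbb Cf,\qquad\nu:=|\tau(H_nf)|>0. \tag{7}
$$

Such elements exist, and are necessarily independent, because the pairing is nondegenerate and $\dim R_L=n$. Write $T_H=(T_{H_1},\dots,T_{H_n})$.

By (5) and (7), a pair that is feasible for $\Psi(T_H)$ satisfies $x\tilde y=\lambda f$ for some scalar $\lambda$. By (6), $|\lambda|\le1/\mu$. Hence $\Psi(T_H)\le\nu/\mu$.

On the other hand, for $a=H_n+\sum_{j<n}c_jH_j$,

$$
\nu=|\tau(af)|\le|\tau(aXY)|+\epsilon|\tau(aw_2)|\le(1+\epsilon)\|T_a\|.
$$

It follows that

$$
\Phi(T_H)\ge\frac\nu{1+\epsilon}>\rho\,\Psi(T_H).
$$

Let $C_j$ be the matrix of multiplication by $z^{m-L}H_j$ on $R_m$. It has $T_{H_j}$ in its upper right corner and zeros elsewhere, so $\Phi(C)=\Phi(T_H)$ and $\Psi(C)=\Psi(T_H)$. Since $m\ge2L$, condition (ii) of Proposition 2.2 holds, with $\Pi$ the projector onto the last $n$ coordinates. It remains to realize $C$.

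**Step 3: Obtain the tuple from the powers of one matrix.** For $\delta>0$ put $\theta=\delta^2$, and define in $R_m$

$$
u=\delta z^L+G,\qquad G=\sum_{i=1}^n\frac{\delta^{1-i}\theta^{i-n}}{i}\,z^{m-iL}H_i. \tag{8}
$$

Since $m\ge2nL$, we have $G^2=0$. Thus $u^j=\delta^jz^{jL}+j\delta^{j-1}z^{(j-1)L}G$. The terms with $i<j$ vanish modulo $z^m$. For $1\le j\le n$ we obtain, as $\delta\to0$,

$$
\theta^{n-j}u^j=\theta^{n-j}\delta^jz^{jL}+\sum_{i=j}^n\frac ji\,\delta^{i-j}z^{m-(i-j+1)L}H_i\ \longrightarrow\ z^{m-L}H_j. \tag{9}
$$

Set

$$
A=I-\sigma T_u,\qquad t_j=\sigma^j\theta^{j-n},\qquad\sigma=\begin{cases}\beta^{1/n},&\beta>0,\\ \theta^n,&\beta=0.\end{cases} \tag{10}
$$

Then $t_n=\sigma^n\to\beta$ and $t_n/t_j=(\sigma\theta)^{n-j}\to0$ for $j<n$. When $\beta=0$, also $t_1=\theta\to0$. Together with (9), this shows that $C$ is realized. Proposition 2.2 proves the first part of the theorem.

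**Step 4: Make the matrix a tensor product.** Let $d=2$, $w=w_2$, and $r=r_2$, so that $n=rL$. Let $h_1,\dots,h_n$ be real elements of $V=\mathbb C[z]/(z^L)$, to be chosen below, and put $h_0=0$. Define $u$ by (8) with $h_i$ in place of $H_i$. Then $u$ depends only on $z$. With $\sigma,t_j$ as in (10), take

$$
A=T_{(1-\sigma u)(1-\sigma\theta w)}=\big(I-\sigma u(S_m)\big)\otimes(I-\sigma\theta S_r).
$$

Note that $\sigma\theta\to0$. We have $I-A=\sigma T_b$ with $b=u+\theta w(1-\sigma u)$, and

$$
\theta^{n-j}b^j=\sum_{i=0}^j\binom ji w^i(1-\sigma u)^i\,\theta^{n-(j-i)}u^{j-i}.
$$

By (9), $\theta^{n-l}u^l\to z^{m-L}h_l$ for $1\le l\le n$, and this also holds for $l=0$. Consequently $\theta^{n-l}u^{l+p}\to0$ when $p\ge1$ and $l+p\le n$. Since $\sigma$ is bounded,

$$
\theta^{n-j}b^j\to z^{m-L}H_j,\qquad\text{where }H_j:=\sum_{i=0}^{j-1}\binom jiw^ih_{j-i}. \tag{11}
$$

It suffices to choose the $h_l$ so that these $H_j$ satisfy (7).

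For $g=\sum_{i<r}g_i(z)w^i\in R_L$, put $v_i(g)=g_{r-1-i}/i!$ for $0\le i<r$, and $v_i(g)=0$ for all other $i$. The coefficient of $w^i$ in $f$ has degree exactly $D-i$. Hence $v_0(f),\dots,v_{r-1}(f)$ are independent. Extend them to a real basis of $V$, let $\ell_0,\dots,\ell_{L-1}$ be the dual basis, and put

$$
M_{ik}=\ell_k(v_i(g)).
$$

The $r\times L$ array $(M_{ik})$ determines $g$. For $g=f$ it equals $[\,I_r\ \ 0\,]$.

Define linear forms $\lambda_1,\dots,\lambda_n$ on $V$ by concatenating the following strings:

- for $k=1,\dots,r-1$, the string $(\ell_k,-\ell_{k-1},0,\dots,0)$ of length $r+1$;
- for $k=r,\dots,L-1$, the string $(\ell_k,0,\dots,0)$ of length $r$;
- the single form $\ell_0$.

The total length is $(r^2-1)+(L-r)r+1=n$. Choose $h_l$ so that, for every $v\in V$, the coefficient of $z^{L-1}$ in $h_lv$ is $l!\,\lambda_l(v)$. Then (11) gives

$$
\frac{\tau(H_jg)}{j!}=\sum_{i=0}^{j-1}\lambda_{j-i}(v_i(g)).
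$$

Only terms with $i<r$ contribute, and every string except the last ends with $r-1$ zeros. Thus this sum involves only the string containing position $j$. The equations $\tau(H_jg)=0$, $j<n$, therefore read

$$
M_{ik}=M_{i-1,k-1}\quad(0\le i\le r,\ 1\le k<r),\qquad M_{ik}=0\quad(0\le i<r,\ r\le k<L),
$$

where $M_{-1,k}=M_{rk}=0$.

The first group says that the leading $r\times r$ block is Toeplitz and that the off-diagonal entries of its first and last rows vanish. This means that the block is a multiple of $I_r$. The equations thus hold exactly when $g\in\mathbb Cf$. Finally, $\tau(H_nf)=n!$. This proves (7), and with it the theorem. □

For example, with $r=2$ the theorem applies to $T\otimes(I-tS_2)$ with $T$ of order 36, at step 6. The supremum of $\varphi_6/\psi_6$ over these matrices is exactly $2/\sqrt3$, and some of them have $\psi_6<\varphi_6=1$. By [2, Theorems 2.7 and 2.8], their generalized fields of values are then not convex. So the normality of $B$ in [2, Corollary 3.8] cannot be relaxed to closeness to the identity.

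## 5. Counterexamples for nontriangular Toeplitz matrices

For multilevel triangular Toeplitz matrices of a given size, the ratio of the two values is bounded. We now show that one subdiagonal removes every bound. In this section $S=S_N$, and indices run from 0 to $N-1$. Diagonal $l$ consists of the positions $(i,i+l)$.

**THEOREM 5.1.** *Let $N\ge5$, $k=\lfloor N/2\rfloor$, and $n=k+2$. For every $\rho>1$, the Toeplitz matrices*

$$
A=I-\sigma(S^k+\eta S^T),\qquad\sigma,\eta>0,
$$

*separate the bounds by $\rho$ at step $n$. Thus on this family $\varphi_n/\psi_n$ is unbounded in every neighborhood of $I$, and $\varphi_n=1$ occurs with $\psi_n$ arbitrarily small.*

*Proof.* Put $B=S^k+\eta S^T$. Entry $(i,i')$ of $B^j$ is a sum over walks of length $j$ from $i$ to $i'$ in $\{0,\dots,N-1\}$, with steps $+k$ and $-1$. A walk with $q$ downward steps has weight $\eta^q$.

If $j\le n$, a walk with three or more upward steps would have displacement at least $3k-(k-1)\ge N$. No such walk exists. Taking the lowest power of $\eta$, we can write

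$$
B^j=\eta^{q_j}\big(C_j+O(\eta)\big),\qquad1\le j\le n,
$$

with the following leading terms.

- For $j=1$, we have $q_1=0$ and $C_1=S^k$.
- For $j=2$ and $N=2k+1$, we have $q_2=0$ and $C_2=S^{2k}$. For $N=2k$, we have $q_2=1$, and $C_2=S^kS^T+S^TS^k\ne0$ lies on diagonal $k-1$.
- For $3\le j\le n$, we have $q_j=j-2$, and $C_j$ lies on diagonal $2k-j+2$. Every entry of this diagonal is positive, because the walk that goes up once, down $j-2\le k$ times, and up again stays between its endpoints.

Both $C_1$ and $C_n$ lie on diagonal $k$. A walk counted by entry $(i,i+k)$ of $C_n$ has two upward and $k$ downward steps. It is determined by the number $a$ of downward steps before the first upward step and the number $c$ after the second. It stays in range exactly when $0\le a\le i$ and $0\le c\le N-1-k-i$, and these inequalities imply $a+c\le k$. Hence

$$
(C_n)_{i,i+k}=(i+1)(N-k-i).
$$

Since $N-k\ge3$, the values at $i=0$ and $i=1$ differ. Thus $C_n$ is not a multiple of $C_1$, and $C_1,\dots,C_n$ are independent. All are strictly upper triangular.

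We next show that $\Psi(C)=0$. Let $x,y\ne0$ satisfy $y^TC_jx=0$ for $j<n$. Let $i$ be the first index with $y_i\ne0$, and $i'$ the last index with $x_{i'}\ne0$. Suppose that $i'-i\ge k$. Then some $C_j$ with $j<n$ lies on diagonal $i'-i$ and is positive there. For this $j$,

$$
y^TC_jx=(C_j)_{ii'}\,y_ix_{i'}\ne0,
$$

a contradiction. So $i'-i<k$, which gives $y^TC_nx=0$.

Finally, we realize $C$ by letting $\eta\to0$ with $t_j=\sigma^j\eta^{q_j}$. For $\beta=0$, take $\sigma=\eta$. The requirements hold because $q_j\le q_n=k$.

For $\beta>0$, choose $\sigma$ so that $t_n=\beta$. Then $t_j=\beta^{j/n}\eta^{q_j-kj/n}$, and we need $q_j<kj/n$ for $j<n$. This is clear when $q_j=0$. For $q_j=j-2$ it is equivalent to $j<k+2$. For $q_2=1$ it is equivalent to $k>2$, which holds because $N$ is then even and at least 6. Proposition 2.2(i) completes the proof. □

For $N=5$, the conclusion can be checked without a limiting argument.

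**PROPOSITION 5.2.** *For $0<\epsilon\le1/10$, the matrix in (1) satisfies $\varphi_4(A_\epsilon)=1$ and $\psi_4(A_\epsilon)\le50\sqrt\epsilon$.*

*Proof.* Write $A_\epsilon=I-2B$. Let $\Delta_l(\cdots)$ denote the matrix with the listed entries on diagonal $l$ and zeros elsewhere. Then

$$
\begin{aligned}
B&=\epsilon^{-1}\Delta_2(1,1,1)+\epsilon\Delta_{-1}(1,1,1,1),\\
B^2&=\epsilon^{-2}\Delta_4(1)+\Delta_1(1,2,2,1)+\epsilon^2\Delta_{-2}(1,1,1),\\
B^3&=\epsilon^{-1}\Delta_3(2,2)+\epsilon\Delta_0(1,2,3,2,1)+\epsilon^3\Delta_{-3}(1,1),\\
B^4&=\Delta_2(3,4,3)+\epsilon^2\Delta_{-1}(2,3,3,2)+\epsilon^4\Delta_{-4}(1).
\end{aligned} \tag{12}
$$

Let $W$ be the symmetric matrix with unit diagonal whose remaining upper entries are zero except for $W_{02}=W_{24}=a$, $W_{13}=b$, $W_{03}=W_{14}=c$, and $W_{04}=e$, where

$$
e=\frac{5\epsilon^2}4-\frac{5\epsilon^5}2,\qquad c=\frac{\epsilon(5/8-9\epsilon)}{4+2\epsilon^4},\qquad b=\frac5{16}-\frac{15\epsilon}2-\epsilon^4e,\qquad a=\frac{5\epsilon}4-\frac b2.
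$$

By (12), $\operatorname{trace}(WB^j)=5\cdot2^{-j}$ for $0\le j\le4$. Hence $\operatorname{trace}(Wp(A_\epsilon))=5$ for every admissible $p$. Moreover $|a|<0.35$, $|b|<0.44$, and $|c|,|e|<0.02$, so $W$ is positive definite by diagonal dominance. Therefore

$$
5\le\|p(A_\epsilon)\|\operatorname{trace}W=5\|p(A_\epsilon)\|,
$$

and $\varphi_4=1$.

Now let $\|x\|,\|y\|\le1$ satisfy $y^TA_\epsilon^jx=0$ for $1\le j\le4$, and put $t=y^Tx$. Then $y^TB^jx=2^{-j}t$. Define

$$
m_0=y_0x_4,\qquad m_1=y_0x_3+y_1x_4,\qquad m_2=y_0x_2+y_1x_3+y_2x_4,\qquad s=y_1x_3.
$$

The first three lines of (12) give $|m_2|\le\epsilon$, $|m_0|\le4\epsilon^2$, and $|m_1|\le\epsilon$. The numbers $y_0x_3$ and $y_1x_4$ have sum $m_1$ and product $m_0s$. Each therefore has modulus at most $|m_1|+|m_0s|^{1/2}\le3\epsilon$. From

$$
s(m_2-s)=(y_0x_3)\,y_1x_2+(y_1x_4)\,y_2x_3
$$

and the Cauchy–Schwarz inequality, we obtain $|s|^2\le4\epsilon$. The last line of (12) now gives

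$$
|t|\le16\big(|s|+3|m_2|+4\epsilon^2\big)\le16\big(2\sqrt\epsilon+3.4\,\epsilon\big)\le50\sqrt\epsilon.
$$

The bound on $\psi_4$ follows from (2). □

## 6. Observations and open questions

1. As in [2], the statement $\varphi_n=1$ concerns a single cycle: no fixed residual polynomial of degree at most $n$ reduces the norm of every residual. It does not exclude asymptotic convergence of a stationary iteration.

2. In Toh's family [14], the ratio $\varphi_n/\psi_{n,\mathbb R}$ becomes unbounded as $\|A\|\to\infty$. Theorem 5.1 gives an unbounded ratio in order 5 with condition numbers tending to 1. In that regime both values tend to zero. Our examples with $\varphi_n=1$ are obtained by letting $\|A\|$ grow.

3. For the sizes and step in Theorem 4.1, the infimum of $\psi_n$ over matrices with $\varphi_n=1$ lies between $1/\Gamma$ and $2\Gamma/(1+\Gamma^2)$. These bounds differ by a factor less than 2. We have not determined the exact value.

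4. Theorem 4.1 requires one level to be much longer than the others. For two levels the requirement is $m\ge2r(2r-1)^2$. The best constant for levels of equal size remains open.

5. Theorem 5.1 does not cover Toeplitz matrices of order 4. Nor does it address Toeplitz matrices of fixed bandwidth as $N\to\infty$.

## 7. Conclusions

The stagnation theorem of [2] for Toeplitz matrices needs both a single level and triangularity. With several triangular levels, optimal polynomial preconditioning can lose a factor of at most $\gamma_{r_2}\cdots\gamma_{r_d}$ against GMRES in one cycle, and this factor is exact when the first level is sufficiently long. With one subdiagonal, the gap $\varphi_n-\psi_n$ comes arbitrarily close to 1 in every order $N\ge5$, at step $n=\lfloor N/2\rfloor+2$.
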